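# Outlier directions in dynamic factor models: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Outliers in a dynamic factor model can be exposed by projecting the data along a direction that cancels the common component. The main result of Baragona and Battaglia (2007), stated there as four theorems, identifies these directions as eigenvectors of the covariance matrices of the data. We give one short proof of all four, under second order assumptions only. For each direction that fails to cancel the common component we name a single lag that reveals the failure. In the moving average model this is a lag at which the projected series and the data have only one shock in common. The argument also shows that one of the four theorems must be read with two-sided eigenvectors, as in its original proof, and is false otherwise. As a complement, we correct the null distribution of the accompanying adequacy test.

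## Contents

1. Introduction
2. The model and its assumptions
3. Directions that cancel the factors
4. A complement on model adequacy
5. Conclusions

Appendix A: Proofs

## 1. Introduction

In a dynamic factor model many time series are driven by a few common sources, and the variability of these sources can hide an aberrant observation. A linear combination orthogonal to the loadings contains only idiosyncratic noise and the projected outlier, so it can be inspected by univariate methods. Since the loadings are unknown, such combinations have to be recognized from the moments of the data.

The use of eigenvectors of lagged covariance matrices to find the loading space goes back at least to (9). It was developed for high dimensions by (8) and (7), who pool several lags into one non-negative definite matrix. Outlier detection by projections of extreme kurtosis was proposed by (5). Projections orthogonal to the loadings were used by (2), and projections built from robust loading estimates by (4).

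The method of (2) rests on Theorems 3.1–3.4 of that paper, which we take together as its main result. They receive four separate proofs there. The longest concerns the moving average model. It computes all the autocovariance matrices, solves the resulting equations by a descending recursion over the lags, and substitutes the solution into one more equation. We know of no other proof of this case. Stacking the shocks into a static factor does not reduce it to the usual full rank argument, because every lagged covariance matrix of the stacked factor is singular.

We argue in the opposite direction. Given a vector that is not orthogonal to the loadings, we choose one lag and evaluate one covariance, which has a single term. The formula for the moving average autocovariances, the recursion, the final substitution and the counting of eigenvalue multiplicities are then unnecessary. The original proofs are already elementary, so the gain lies in the steps removed. The roles of the rank conditions, and the variance identity used at lag zero, are taken from (2).

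Section 2 fixes the model. Section 3 states the main theorem and explains how its moving average part must be read. Section 4, which is independent of the rest, deals with the adequacy test. Section 5 summarizes, and Appendix A contains the proofs.

## 2. The model and its assumptions

Consider the $N$-component series

$$y_t=\chi_t+\eta_t+\omega\Delta_t ,$$

where $\chi_t$ is the common component, $\eta_t$ the idiosyncratic disturbance and $\omega\Delta_t$ a deterministic outlier term. All random terms have mean zero and finite variances. We always make Assumption 1, together with one of the other two.

1. The $\eta_t$ are serially uncorrelated with covariance matrix $\Sigma_\eta$, and are uncorrelated with the common component at every date.
2. *Static form.* $\chi_t=Ax_t$, where $A$ is $N\times K$ of rank $K<N$. The factors $x_t$ are second order stationary, with $\Gamma_x(h)=\operatorname{diag}(\gamma_1^x(h),\ldots,\gamma_K^x(h))$ and $\Gamma_x(0)=I$.
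3. *Moving average form.* $\chi_t=\psi_1\varepsilon_{t-1}+\cdots+\psi_s\varepsilon_{t-s}$, where the $\psi_u$ are $N\times K$ and $sK<N$. The shocks $\varepsilon_t$ are serially uncorrelated with covariance matrix $I$.

These conditions cover models (2.1) and (3.2) of (2). We do not require normality or a diagonal $\Sigma_\eta$.

Let $\Lambda$ be the loading matrix, that is $A$ in the static form and $[\psi_1,\ldots,\psi_s]$ in the moving average form. Put $\Gamma_y(h)=\operatorname{cov}(y_{t-h},y_t)$, so that $\Gamma_y(-h)=\Gamma_y(h)'$. Directly from the assumptions, for every $z\in\mathbb R^N$,

$$z'\Gamma_y(0)z=\|\Lambda'z\|^2+z'\Sigma_\eta z, \tag{2.1}$$

$$\Gamma_y(h)z=\operatorname{cov}(\chi_{t-h},\,z'\chi_t),\qquad h\neq0. \tag{2.2}$$

## 3. Directions that cancel the factors

If $z'\Lambda=0$, then $z'y_t=z'\eta_t+(z'\omega)\Delta_t$ is white noise plus the projected outlier. The next theorem characterizes these directions.

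**Theorem 3.1.** *Let $z\in\mathbb R^N$ be a unit vector.*

*(a) In either form, suppose that $\Sigma_\eta=\sigma^2I$. Then $z'\Lambda=0$ if and only if $z$ is an eigenvector of $\Gamma_y(0)$ for its smallest eigenvalue.*

*(b) In the static form, suppose that each factor $j$ has $\gamma_j^x(h_j)\neq0$ at some lag $h_j\neq0$. Then $z'\Lambda=0$ if and only if $\Gamma_y(h)z=0$ for $h=h_1,\ldots,h_K$.*

*(c) In the moving average form, suppose that $\psi_1$ and some $\psi_k$, $2\le k\le s$, have rank $K$. Then $z'\Lambda=0$ if and only if $\Gamma_y(h)z=0$ for $h=1,\ldots,s-1$ and $h=1-k$.*

*In all cases $z'\Lambda=0$ implies $\Gamma_y(h)z=0$ for every $h\neq0$.*

See Appendix A.1 for the proof. Part (a) gives Theorems 3.3 and 3.4 of (2). Parts (b) and (c), with the last sentence, give Theorems 3.1 and 3.2 of (2).

The lag $1-k$ needs a comment. In the moving average form $\Gamma_y(h)$ need not be symmetric, and Theorem 3.2 of (2) speaks of eigenvectors of $\Gamma_y(1),\ldots,\Gamma_y(s-1)$ without naming a side. Its proof uses

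$$\Gamma_y(1)z=\cdots=\Gamma_y(s-1)z=0\qquad\text{and}\qquad z'\Gamma_y(k-1)=0,$$

which are exactly the equations in (c). So (c) has the full strength of what is proved there.

Neither one-sided reading is true. Take $N=3$, $K=1$, $s=2$, and let $\psi_1=e_1$ and $\psi_2=e_2$ be coordinate vectors. Both rank conditions hold and $\Gamma_y(1)=e_1e_2'$. Then $e_1$ is a right null vector and $e_2$ is a left null vector, but neither is orthogonal to the loadings. The following statement shows that this failure is typical.

**Theorem 3.2.** *In the moving average form, let $\psi_1$ have rank $K$. Then $\Gamma_y(h)z=0$ for $h=1,\ldots,s-1$ if and only if $z'\psi_u=0$ for $u=2,\ldots,s$.*

This is derived in Appendix A.2. Thus right null vectors at positive lags characterize the desired directions exactly when the columns of $\psi_1$ lie in the span of those of $\psi_2,\ldots,\psi_s$. That never happens if $\Lambda$ has full column rank.

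The conditions in (b) or (c) may be pooled in the manner of (8) and (7). The desired directions are the unit null vectors of $\sum_h\Gamma_y(h)'\Gamma_y(h)$, where the sum runs over the listed lags.

## 4. A complement on model adequacy

In the static form the autocovariance matrices are symmetric, so the spectral density matrix is real. This is tested in (2) by treating the Fourier transforms at $J$ neighboring frequencies as independent complex normal vectors $X_1,\ldots,X_J$ with density

$$\pi^{-N}|F|^{-1}\exp(-x^*F^{-1}x).$$

We work in the same sampling model, with $F$ Hermitian positive definite and $J\ge N$. Write

$$S=\frac1J\sum_{j=1}^JX_jX_j^*=S_R+iS_I,\qquad U=\left|I+(S_R^{-1}S_I)^2\right|,$$

where $S_R$ and $S_I$ are real.

Theorem 4.2 of (2) obtains $U$ as the likelihood ratio criterion and assigns to it the Wilks distribution $U_{N,N,J-N-1}$. The criterion is correct but the distribution is not. For instance, $U$ is identically one when $N=1$. This testing problem was solved by (6) and was treated by invariance methods in (1), so the following result is not new.

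**Theorem 4.1.** *The likelihood ratio for the hypothesis that $F$ is real equals $U^{J/2}$. Under that hypothesis $U$ is distributed as $\prod_{n=1}^{N-1}B_n^2$, where the $B_n$ are independent and $B_n\sim\operatorname{Beta}(J-n,n/2)$. For fixed $N$ and $J\to\infty$, $-J\log U$ converges in distribution to a chi-square variable with $N(N-1)/2$ degrees of freedom.*

Appendix A.3 gives a direct derivation by the successive orthogonalization of (3). The $N^2$ degrees of freedom used in (2) should therefore be replaced by $N(N-1)/2$.

## 5. Conclusions

The four eigenvector characterizations of (2) follow from the variance of the projected series and from its covariance with the data at one suitable lag. For a moving average common component, that lag is determined by the oldest shock that survives the projection. If only the most recent shock survives, it is uncorrelated with past observations, which is why one lead is needed as well. These are statements about population covariances, and we have not studied the sampling behavior of the estimated directions.

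## Appendix A: Proofs

### A.1. Proof of Theorem 3.1

*Proof.* (a) By (2.1), $z'\Gamma_y(0)z=\sigma^2+\|\Lambda'z\|^2$ on the unit sphere. As $\Lambda$ has fewer than $N$ columns, the minimizers are exactly the unit vectors with $\Lambda'z=0$. By Rayleigh's principle, the minimizers are also exactly the unit eigenvectors for the smallest eigenvalue.

If $z'\Lambda=0$, then $z'\chi_t=0$, and (2.2) gives $\Gamma_y(h)z=0$ for all $h\ne0$. It remains to suppose that $z'\Lambda\neq0$ and to find a listed lag with $\Gamma_y(h)z\neq0$.

(b) Choose $j$ with $(A'z)_j\ne0$. The $j$-th entry of $\Gamma_x(h_j)A'z$ is non-zero and $A$ has rank $K$, so by (2.2)

$$\Gamma_y(h_j)z=A\,\Gamma_x(h_j)A'z\neq0 .$$

(c) Let $m$ be the largest index with $\psi_m'z\ne0$, so that $\varepsilon_{t-m}$ is the oldest shock in $z'\chi_t$. If $m\geq2$, use the lag $m-1$. The newest shock in $\chi_{t-m+1}$ is $\varepsilon_{t-m}$, with coefficient $\psi_1$. No other shock is shared, so by (2.2)

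$$\Gamma_y(m-1)z=\psi_1\,\psi_m'z .$$

If $m=1$, the only shock in $z'\chi_t$ is $\varepsilon_{t-1}$. It enters $\chi_{t+k-1}$ with coefficient $\psi_k$, so

$$\Gamma_y(1-k)z=\psi_k\,\psi_1'z .$$

In either case the right side is non-zero, because $\psi_1$ and $\psi_k$ have rank $K$. □

### A.2. Proof of Theorem 3.2

*Proof.* If $z'\psi_u\ne0$ for some $u\ge2$, the case $m\ge2$ above gives $\Gamma_y(m-1)z\neq0$, using only the rank of $\psi_1$. Otherwise $z'\chi_t=z'\psi_1\varepsilon_{t-1}$. This shock is absent from $\chi_{t-h}$ for every $h\ge1$, so $\Gamma_y(h)z=0$ by (2.2). □

### A.3. Proof of Theorem 4.1

*Proof.* Since $J\ge N$, the matrices $S$ and $S_R$ are almost surely positive definite. Up to a constant the log-likelihood is $-J\{\log|F|+\operatorname{tr}F^{-1}S\}$. Applying $\lambda-\log\lambda\ge1$ to the eigenvalues of $F^{-1}S$ shows that it is maximized at $F=S$. For real $F$ we have $\operatorname{tr}F^{-1}S_I=0$, as $F$ is symmetric and $S_I$ is skew-symmetric, so the restricted maximum is at $F=S_R$. The likelihood ratio is therefore $(|S|/|S_R|)^J$. This equals $U^{J/2}$, because

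$$U=|I+iS_R^{-1}S_I|\,|I-iS_R^{-1}S_I|=\frac{|S|\,|\bar S|}{|S_R|^2}=\left(\frac{|S|}{|S_R|}\right)^2 .$$

Now let $F$ be real. Multiplying every $X_j$ by the real matrix $\sqrt2F^{-1/2}$ leaves $|S|/|S_R|$ unchanged. We may thus assume that the rows $r_1,\ldots,r_N$ of $[X_1,\ldots,X_J]$ are independent standard normal vectors in $\mathbb C^J=\mathbb R^{2J}$. Their Hermitian Gram matrix is $JS$ and their Euclidean Gram matrix is $JS_R$.

For $1\le n<N$, let $R_n\subset C_n$ be the real and the complex span of $r_1,\ldots,r_n$. Their real dimensions are almost surely $n$ and $2n$. Let $a_n$ and $b_n$ be the squared lengths of the Euclidean projections of $r_{n+1}$ on $C_n^\perp$ and on $C_n\cap R_n^\perp$. The squared distances of $r_{n+1}$ from $C_n$ and from $R_n$ are then $a_n$ and $a_n+b_n$. A Gram determinant is the product of the squared distances of each vector from the span of its predecessors. The common factor $\|r_1\|^2$ cancels, and

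$$\frac{|S|}{|S_R|}=\prod_{n=1}^{N-1}\frac{a_n}{a_n+b_n}.$$

Given $r_1,\ldots,r_n$, the variables $a_n$ and $b_n$ are independent chi-squares with $2(J-n)$ and $n$ degrees of freedom. This conditional law does not depend on $r_1,\ldots,r_n$, which determine all the earlier pairs. Hence the factors are independent, with laws $\operatorname{Beta}(J-n,n/2)$.

Finally, $-J\log U=\sum_n2J\log(1+b_n/a_n)$ and $a_n/(2J)\to1$ in probability. The limit law is that of $\sum_nb_n$, a chi-square with $N(N-1)/2$ degrees of freedom. □
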